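# Instability, hardness and an approximation threshold for regret minimization in flexible demand populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single flexible device facing interval price uncertainty can minimize its worst-case regret efficiently. Whether a population of such devices converges once prices respond to its demand was left open. This article gives a negative answer and determines how much regret minimization can be recovered. Devices are price takers and the price intervals have fixed widths. With one linear price function for all time slots, we exhibit a population whose damped best responses fail to converge. We also prove that finding a regret equilibrium in this market is PPAD-hard, even to constant accuracy and with at most three, not necessarily consecutive, slots per device. We then present an asynchronous algorithm for prices derived from any smooth convex generation cost. It terminates for every order of updates and leaves each device with at most 3/2 times the regret of its best on/off schedule, up to a prescribed additive tolerance. The standard midpoint rule only guarantees a factor 2. For this benchmark, and with costs allowed to couple different slots, the factor 3/2 is optimal: every smaller factor is PPAD-hard, already for convex quadratic costs.

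**KEYWORDS**

electric vehicles, flexible demand, minimax regret, distributed coordination, PPAD

## 1 INTRODUCTION

Large fleets of electric vehicles can support the power system only if their charging is coordinated. Price-based schemes achieve this without central scheduling: each device responds to a broadcast price, which is then updated to reflect the new demand. When prices are known, such schemes are well understood [1-4]. Their convergence typically rests on a potential function or on the monotonicity of the underlying game.

Prices, however, are uncertain. Dong, Angeli, De Paola and Strbac [5] proposed that each device minimize its worst-case regret over a set of price intervals, and gave a convergent power-swap algorithm for one device. The intended application is a large population with asynchronous updates and recalculated prices. They left the convergence of this coupled scheme as an open question.

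The problem of one device is the minmax regret selection problem, solved for on/off schedules by Averbakh [6]. Modulated schedules correspond to the randomized solutions of Mastin et al. [7]. Optimizing at the midpoints of the intervals gives at most twice the minimum regret [8,9]. Since midpoint prices can be coordinated as in the deterministic case, the factor 2 is attainable by a population, and we know of no better previous guarantee. Recent inapproximability results [10] concern single decision makers whose own problem is hard, whereas each individual problem is easy here.

The closest work on populations is by Meir and Parkes [11]. They showed that a congestion game played by worst-case regret minimizers is in general no longer a congestion game, and found a weak potential for symmetric games on parallel links. Robust charging games based on worst-case costs are studied in [12]. Neither work establishes the complexity of regret equilibria.

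This article makes two contributions, both for price-taking devices and intervals of fixed width.

1. **The open question has a negative answer**, already when the price in each slot equals the total demand. Damped best responses can fail to converge, however small the steps (Proposition 1). Finding a regret equilibrium to constant accuracy is PPAD-hard when availability windows are arbitrary sets of at most three slots (Theorem 3). Unless PPAD is solvable in polynomial time, no redesign of the scheme reaches such an equilibrium efficiently.
2. **The approximation threshold is exactly 3/2**, when regret is compared with that of the best on/off schedule and prices derive from a smooth convex cost that may couple different slots. An asynchronous algorithm attains this factor up to any additive tolerance (Theorem 1), and every smaller factor is PPAD-hard (Theorem 2).

The negative results exploit a classical feature of minimax regret: an unused option can change the choice among the others [13]. An unused slot therefore controls a device without being loaded by it, which allows a population to simulate the circuits of Deligkas et al. [14]. The algorithm removes this dependence by averaging Hurwicz decisions [15] over the middle half of the price intervals.

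Section 2 sets up the model. Section 3 presents the algorithm and the hardness results, Section 4 contains two examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 PRELIMINARIES AND SETUP

This section recalls the regret of one device and then lets prices depend on aggregate demand. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

### 2.1 Regret modeling

Let $\mathcal T=\{1,\dots,T\}$. A device has rated power $P>0$, availability window $\mathcal A\subseteq\mathcal T$ and required energy $KP$. As in [5], we assume the following.

**Assumption 1.** $K$ is an integer and $1\le K\le|\mathcal A|$.

Schedules and regrets are expressed per unit of rated power. The feasible and the on/off schedules are

$$\mathcal U=\Big\{u\in[0,1]^{\mathcal A}:\sum_t u_t=K\Big\},\qquad \mathcal U^K=\mathcal U\cap\{0,1\}^{\mathcal A},$$

extended by zero outside $\mathcal A$. The set $\mathcal U$ is the convex hull of $\mathcal U^K$. The price in slot $t$ lies in $[\ell_t,h_t]$, an interval of width $w_t=h_t-\ell_t$. The worst-case regret is

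$$R(u)=\max_{\ell\le\Pi\le h}\ \max_{v\in\mathcal U^K}\ \Pi\cdot(u-v).$$

It is convex in $u$, jointly continuous, and unchanged when a constant is added to all prices. We set $R^*=\min_{\mathcal U}R$ and $R^K=\min_{\mathcal U^K}R$, so that $R^*\le R^K$.

For fixed $v$, the worst price is $\ell_t$ where $v_t=1$ and $h_t$ elsewhere. With the quantities $Q_t=\ell_t+w_tu_t$ of [5], this gives, for every $\mu\in\mathbb R$,

$$R(u)=h\cdot u-\min_{v\in\mathcal U^K}Q\cdot v=\max_{v\in\mathcal U^K}\Big[\sum_{v_t=0}(h_t-\mu)u_t+\sum_{v_t=1}(\mu-\ell_t)(1-u_t)\Big].\tag{1}$$

We will bound the regret by the affine function

$$G_\mu(u)=\sum_{t\in\mathcal A}\big[(h_t-\mu)^+u_t+(\mu-\ell_t)^+(1-u_t)\big].$$

**Lemma 1.** $R(u)\le G_\mu(u)$ for all $u\in\mathcal U$ and all $\mu$. If $u\in\mathcal U^K$, equality holds for some $\mu\in[\min_t\ell_t,\max_t h_t]$.

*Proof.* The inequality holds term by term in (1). If $u$ is on/off, let $v$ select the $K$ smallest values of $Q$, and let $\mu$ be the largest of these. Each term of (1) then equals the corresponding term of $G_\mu(u)$. □

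### 2.2 Regrets with demand-dependent prices

Consider $N$ devices with parameters $(P_i,K_i,\mathcal A_i)$ and aggregate demand $x=\sum_iP_iu_i$. Put $\bar P=\sum_iP_i$ and $P_{\min}=\min_iP_i$.

**Assumption 2.** The price bounds are $\ell(x)=\nabla C(x)$ and $h(x)=\ell(x)+w$, where $w\ge0$ is fixed and the generation cost $C$ is convex. On the set of feasible aggregates, $\nabla C$ is $L$-Lipschitz and $|\ell_t|,|h_t|\le B$.

**Remark 1.** The simplest case is the *linear market*, $\ell_t=d_t+x_t$. The price then equals the total demand, whose inflexible part is only known to lie in $[d_t,d_t+w_t]$. This is an instance of the market described in [5, Remark 1]. A general $C$ can also couple different slots, as ramping costs do.

Devices are price takers: each evaluates all its schedules at the broadcast intervals $[\ell(x),h(x)]$.

**Definition 1.** A profile $(u_1,\dots,u_N)$ is

- a *$\delta$-regret equilibrium* if $R_i(u_i)\le R_i^*+\delta$ for all $i$;
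- a *$(\rho,\delta)$-equilibrium* if $R_i(u_i)\le\rho R_i^K+\delta$ for all $i$.

For $\rho\ge1$, the first property implies the second. The 0-regret equilibria are the rest points of the coupled scheme envisaged in [5]. They exist by Kakutani's theorem, because best responses are convex-valued and have a closed graph.

**Remark 2.** Suppose that each device is split into many identical smaller ones. By convexity, averaging their schedules turns an equilibrium of either kind into one of the original population. The hardness results below therefore persist when all devices are small.

## 3 ITERATIVE COORDINATION STRATEGY

Let $\alpha$ be uniformly distributed on $[1/4,3/4]$. For a given device, let $v_\alpha\in\mathcal U^K$ select the $K$ slots with the lowest values of

$$c_\alpha=\ell+\alpha w,$$

breaking ties by index. Define

$$\hat u(\ell)=\mathbb E\,v_\alpha,\qquad \hat r(\ell)=\mathbb E[\alpha\,w\cdot v_\alpha],\qquad V(\ell)=\mathbb E\min_{v\in\mathcal U}c_\alpha\cdot v=\ell\cdot\hat u(\ell)+\hat r(\ell).$$

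The order of the slots changes at fewer than $T^2$ values of $\alpha$, so these quantities can be computed with polynomially many arithmetic operations. The function $V$ is concave, and $\hat u(\ell)$ belongs to its superdifferential $\partial V(\ell)\subseteq\mathcal U$.

Each device stores its schedule and one scalar. The update is a block conditional-gradient step [16], and a device needs no information about the others beyond the broadcast prices.

> **Algorithm 1. Asynchronous coordination with tolerance $\varepsilon>0$**
>
> 1. **Initialization.** Take any $u_i\in\mathcal U_i$. Set $r_i=\frac12w\cdot u_i$ and $\theta_i=\min\{1,\varepsilon/(LP_iT)\}$.
> 2. **Broadcast** $\ell=\ell(x)$. Device $i$ evaluates $g_i=\ell\cdot u_i+r_i-V_i(\ell)$.
> 3. **Update.** If some device has $g_i>\varepsilon$, choose any such device, set
> $$(u_i,r_i)\leftarrow(1-\theta_i)(u_i,r_i)+\theta_i\big(\hat u_i(\ell),\hat r_i(\ell)\big),$$
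> and return to step 2. Otherwise stop.

### 3.1 Convergence of the algorithm

**Theorem 1.** Under Assumptions 1 and 2, let $\delta>0$ and $\varepsilon=\delta^2/(2T(2B+3)^2)$. From any feasible profile and for any order of updates, Algorithm 1 stops after at most

$$6B\bar PT\max\Big\{\frac1{P_{\min}\varepsilon},\frac{LT}{\varepsilon^2}\Big\}$$

updates, at a $(3/2,\delta)$-equilibrium. More precisely, for each device there is a $\mu$ such that $G_\mu(u_i)\le\frac32R_i^K+\delta$.

If $P_i=1/N$, the bound on the average number of updates per device does not grow with $N$. The factor 3/2 comes from the following property of a single device.

**Lemma 2.** For all $\ell$, all $\mu$ and all $u\in\partial V(\ell)$,

$$G_\mu(u)\le\tfrac32\min_{v\in\mathcal U^K}G_\mu(v).$$

*Proof.* See Appendix A. □

*Proof of Theorem 1.* Consider $J=C(x)+\sum_iP_ir_i$. Since $\|\hat u_i-u_i\|_2^2\le T$, an update of device $i$ changes $J$ by at most

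$$-P_i\theta_ig_i+\tfrac12LP_i^2\theta_i^2T\le-\tfrac12P_i\theta_i\varepsilon=-\tfrac12\min\Big\{P_i\varepsilon,\frac{\varepsilon^2}{LT}\Big\}.$$

The cost $C$ varies by at most $B\bar PT$ over feasible aggregates, and $0\le r_i\le\frac32BT$. Hence $J$ varies by at most $3B\bar PT$, which proves the bound on the number of updates.

Fix a device at termination and drop its index. Both the initial pair $(u,r)$ and every pair $(\hat u,\hat r)$ satisfy

$$V(\ell')\le\ell'\cdot u+r\quad\text{for all }\ell'.\tag{2}$$

The final pair is a convex combination of these, so it also satisfies (2).

Following the Brøndsted–Rockafellar argument [17], let $\ell'$ maximize $V(\ell')-u\cdot\ell'-\frac12\|\ell'-\ell\|_2^2$. Comparison with the point $\ell$, together with (2), gives $\frac12\|\ell'-\ell\|_2^2\le g\le\varepsilon$. The optimality condition gives $u':=u+\ell'-\ell\in\partial V(\ell')$. Thus

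$$\|u'-u\|_1=\|\ell'-\ell\|_1\le\beta:=\sqrt{2T\varepsilon}.$$

By Lemma 1, there are $v\in\mathcal U^K$ and $|\mu|\le B$ with $G_\mu(v)=R^K$ at the prices $\ell$. The coefficients of $G_\mu$ have modulus at most $2B$. Let $G'_\mu$ be the same function at the prices $\ell'$; it differs from $G_\mu$ by at most $\beta$ on $\mathcal U$. Lemma 2 at $\ell'$ yields

$$G_\mu(u)\le G'_\mu(u')+(2B+1)\beta\le\tfrac32G'_\mu(v)+(2B+1)\beta\le\tfrac32R^K+\big(2B+\tfrac52\big)\beta.$$

The last term is at most $\delta$, and $R(u)\le G_\mu(u)$ by Lemma 1. □

### 3.2 Optimality of the factor 3/2

**Theorem 2.** For every $\rho\in[1,3/2)$ there is a $\delta>0$ such that finding a $(\rho,\delta)$-equilibrium is PPAD-hard. This holds even if $C$ is a convex quadratic function, every device has $P_i=1$, $K_i\le2$ and a window of at most four consecutive slots, and $B$ and $L$ are bounded in terms of $\rho$ alone.

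On these instances the bound of Theorem 1 is polynomial, so the two results match. The proof uses a normal form for circuits and a device that acts as a switch.

**Lemma 3.** The following problem is PPAD-hard. The input is a directed graph with in-degrees 1 or 2, out-degrees at most 2, and a label $k_e\in\{1,2\}$ on each arc. Find real numbers $\xi_n$ such that, at each node $n$:

- **(N1)** if $\xi_m\le k_e$ for every arc $e=(m,n)$, then $\xi_n\ge3$;
- **(N2)** if $\xi_m\ge k_e+1$ for some arc $e=(m,n)$, then $\xi_n\le1$.

*Proof.* In the Pure-Circuit problem, nodes take values in $\{0,1,\bot\}$, and each node is the output of exactly one gate. A NOT gate negates an input bit. A NOR gate outputs 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate copies an input bit to its two outputs, and on every input at least one of its outputs is a bit. Finding an assignment that satisfies all gates is PPAD-hard, even if each node is the input of exactly one gate [14, Corollary 2.3].

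Read $\xi\le1$ as 0, $\xi\ge3$ as 1, and other values as $\bot$. Arcs labeled 1 implement NOT and NOR. For PURIFY, connect the input $m$ to two new nodes by arcs labeled 1 and 2, and connect each new node to one output by an arc labeled 1. Bits are copied by double negation. The first output is 1 if $\xi_m\ge2$, and the second is 0 if $\xi_m\le2$. □

**Lemma 4.** Let a device have $K=2$ and four slots with price intervals

$$S:[0,0],\qquad Z:[-1,1],\qquad D:[\mu,\mu+W],\qquad D':[\mu-W,\mu].$$

Write $z=u_Z$, $o=u_D$, $o'=1-u_{D'}$ and $y=o-o'$. Then $R^K\le\max\{1,|\mu|\}$ and

$$R(u)\ge z-\mu(1-y)+Wo',\qquad R(u)\ge1-z+\mu(1+y)+Wo.\tag{3}$$

*Proof.* The value of $G_\mu$ is $\max\{1,|\mu|\}$ at the on/off schedule $\{S,D'\}$ if $\mu\le0$, and at $\{Z,D'\}$ if $\mu\ge0$. Lemma 1 gives the first claim. For (3), take $v=\{D,D'\}$ and $v=\{S,Z\}$ in (1), and use $u_S+z=1-y$. □

For large $W$, the loads on $D$ and $D'$ are essentially fixed. Nevertheless, regret below 3/2 requires $z<1/2$ when $\mu=-1$ and $z>1/2$ when $\mu=1$, up to an error that vanishes as $W$ grows. Appendix B connects such switches into a circuit and completes the proof of Theorem 2.

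The benchmark $R^K$ is the exact best-response value when chargers cannot modulate their power. For such chargers the threshold takes the following form.

**Corollary 1.** Let each index $i$ represent a continuum of on/off devices with total rated power $P_i$, distributed over $\mathcal U_i^K$. Require the mean regret in each class to be at most $\rho R_i^K+\delta$. Under Assumptions 1 and 2, Algorithm 1 achieves $\rho=3/2$ for every $\delta>0$. For every $\rho\in[1,3/2)$, the problem is PPAD-hard for some $\delta>0$.

*Proof.* Any distribution with mean $u_i$ has mean regret at least $R_i(u_i)$, by convexity. Its mean regret is at most $G_\mu(u_i)$, by Lemma 1 and because $G_\mu$ is affine. Apply Theorems 1 and 2. □

### 3.3 Regret equilibria in the linear market

The cost constructed for Theorem 2 couples different slots. No such coupling is needed to rule out the scheme proposed in [5].

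**Theorem 3.** There is an absolute constant $\delta>0$ such that finding a $\delta$-regret equilibrium in the linear market is PPAD-hard, even if every device has $P_i=1$, $K_i=1$ and $|\mathcal A_i|\le3$.

The proof, given in Appendix C, relies on explicit best responses.

**Lemma 5.** Let $K=1$.

(i) If $\mathcal A=\{s,t\}$ and $w_s+w_t>0$, then $R$ has a unique minimizer. Its component $u_t$ is the projection of $(h_s-\ell_t)/(w_s+w_t)$ onto $[0,1]$.

(ii) Suppose that $h_t>h_s$ and $w_t>0$ for all $t\ne s$. Put $\sigma_t=(h_t-h_s)/w_t$ and

$$\psi(q)=h_s-q+\sum_{t\ne s}\sigma_t(q-\ell_t)^+.$$

Suppose that $\psi$ has a unique minimizer $q^*$ on $(-\infty,h_s]$. Define $u_t^*=(q^*-\ell_t)^+/w_t$ for $t\ne s$ and $u_s^*=1-\sum_{t\ne s}u_t^*$. If $u_s^*\ge0$ and $\ell_s+w_su_s^*\ge q^*$, then $u^*$ is the unique minimizer of $R$.

*Proof.* In case (i), formula (1) reads $R(u)=\max\{u_t(h_t-\ell_s),(1-u_t)(h_s-\ell_t)\}$, and the claim follows.

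In case (ii), let $q=\min_tQ_t\le h_s$. Then $u_t\ge(q-\ell_t)^+/w_t$ for $t\ne s$, and

$$R(u)=h_s-q+\sum_{t\ne s}(h_t-h_s)u_t\ge\psi(q)\ge\psi(q^*).$$

The assumptions give $R(u^*)\le\psi(q^*)$. Equality in the display forces $q=q^*$ and $u=u^*$. □

## 4 EXAMPLES

**A single device.** Take $\mu=-1$ and $W=8$ in Lemma 4, so that $R^K\le1$. The schedule $\{Z,D'\}$ is optimal at midpoint prices and has regret 2. The schedule $\hat u$ uses $D'$ fully and splits the other unit equally between $S$ and $Z$. By (3) and Lemma 2, its regret is exactly 3/2 and $R^K=1$.

**A population that does not converge.** Consider the linear market with $T=48$ and all widths equal to 1. There are three classes of devices with $K=1$, each a continuum of total rated power 8. Their windows are $\{1,\dots,48\}$, $\{46,47\}$ and $\{47,48\}$.

Let $\eta=10^{-6}$. For $y\in[0,\eta]^3$, consider the following mean schedules.

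- Class 1 puts $0.001+y_1/8$ on each of the slots $1,\dots,45$, and the rest on slot 46.
- Class 2 puts $y_2/8$ on slot 47, and the rest on slot 46.
- Class 3 puts $(1.977-\eta)/2+y_3/8$ on slot 48, and the rest on slot 47.

Choose $d$ so that the lower prices are

$$\ell_t=0.022+y_1\ \ (t\le45),\quad \ell_{46}=-45y_1-y_2,\quad \ell_{47}=1-\eta+y_2-y_3,\quad \ell_{48}=0.023+y_3.$$

At broadcast $k$, a representative fraction $\theta_k$ of each class switches to its regret-minimizing schedule. With known prices, this would be the conditional-gradient method for a convex function.

**Proposition 1.** Let $0<\theta_k\le1/28$ and $\sum_k\theta_k=\infty$. For almost every initial $y\in[0,\eta]^3$, the mean schedules do not converge.

*Proof.* Apply Lemma 5(ii) to class 1 with $s=46$. For $t\le45$ we have $0.022\le\sigma_t\le0.022+47\eta$, and $\sigma_{48}\ge0.023$. Hence $45\sigma_1<1<45\sigma_1+\sigma_{48}$, and so $q^*=\ell_{48}$. The best response puts $\ell_{48}-\ell_1$ on each of the first 45 slots and the rest, more than $0.9$, on slot 46. The conditions of the lemma are therefore met.

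Lemma 5(i) gives the other two responses. In the coordinates $y$, the iteration is $y\leftarrow y+\theta_k(b(y)-y)$, where

$$b(y)=\big(8(y_3-y_1),\ \ 4(\eta-45y_1-2y_2+y_3)^+,\ \ 4(y_2-2y_3)\big).$$

The cube $[0,\eta]^3$ is invariant, because $\theta_k\le1/9$ and $b_2\le8(\eta-y_2)$ on it.

A fixed point satisfies $y_1=\frac89y_3$, $y_3=\frac49y_2$ and $y_2=4(\eta-cy_2)^+$ for a constant $c>0$. There is thus exactly one fixed point $y^*$, and $b_2(y^*)>0$. Near $y^*$, the Jacobian of $b(y)-y$ is

$$-9I+\begin{pmatrix}0&0&8\\-180&0&4\\0&4&0\end{pmatrix}.$$

The second matrix has characteristic polynomial $\lambda^3-16\lambda+5760$. It has a real root $-r$ with $18<r<19$, and two complex roots with real part $r/2>9$. The Jacobian therefore has one eigenvalue in $(-28,-27)$ and a complex pair with positive real part.

Since $\sum_k\theta_k=\infty$, a convergent orbit must tend to $y^*$. Near $y^*$, its component along the complex pair never decreases in modulus. The orbit must therefore eventually lie on one fixed line through $y^*$.

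Each step is affine on two pieces. On the piece where $b_2=0$, the Jacobian has eigenvalues $-9,-9,-1$. Both affine maps are thus invertible when $\theta_k\le1/28$. It follows that the initial points of convergent orbits lie in a countable union of lines. □

This is a three-stage negative feedback loop of the kind studied by Goodwin [18]. Class 1 never uses slot 48, yet the price of that slot drives its schedule. The small value of $\eta$ keeps all responses in closed form.

## 5 CONCLUSION

Regret minimization does not carry over from one device to a price-coupled population. In the linear market, the natural iteration can fail to converge and its equilibria are PPAD-hard to approximate. Averaging over the middle half of the price intervals restores asynchronous convergence and guarantees 3/2 times the best on/off regret, up to an additive tolerance. For smooth convex generation costs, no smaller factor is efficiently attainable unless PPAD is solvable in polynomial time.

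Two gaps remain. If the benchmark is the best modulated schedule $R^*$, Theorem 2 still excludes factors below 3/2, but the best guarantee we know is the midpoint factor 2. In the linear market, we prove hardness only for a small constant accuracy and for windows that need not be contiguous. Finally, all guarantees in this article concern the regret of individual devices, and no claim is made about the regret of the system as a whole.

## APPENDIX A. PROOF OF LEMMA 2

For a finite concave function, the superdifferential at a point is the closed convex hull of the limits of gradients at nearby points [19, Theorem 25.6]. Wherever $V$ is differentiable, its gradient is $\hat u$. The claimed inequality is affine in $u$ and is preserved under limits in $(\ell,u)$. It therefore suffices to treat $u=\mathbb E\,v_\alpha$, and we do so for any tie-breaking rule.

Shift all prices so that $\mu=0$. Then

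$$G(u):=G_0(u)=\sum_t\ell_t^-+\kappa\cdot u,\qquad\kappa_t=h_t^+-\ell_t^-.$$

Let $v^*$ minimize $G$ over $\mathcal U^K$, and let $\mathcal I$ be its support. We have $\kappa_a\le\kappa_b$ whenever $a\in\mathcal I$ and $b\notin\mathcal I$.

The reflection

$$(\ell,h,u,K,\alpha)\mapsto(-h,-\ell,\mathbf 1-u,|\mathcal A|-K,1-\alpha)$$

preserves $G$ and the distribution of $\alpha$, and it maps minimizers to minimizers. It exchanges $\mathcal I$ with its complement and changes the sign of $\kappa$. We may therefore assume that $\kappa_b\ge0$ for all $b\notin\mathcal I$. For such slots,

$$h_b\ge0,\qquad0\le\kappa_b\le\ell_b+h_b.\tag{A1}$$

Put $e_t=h_t-\kappa_t=\ell_t^--h_t^-$. Then $0\le e_t\le\ell_t^-$, with $e_b=\ell_b^-$ for $b\notin\mathcal I$. We bound the two terms in

$$G(u)-G(v^*)=h\cdot(u-v^*)+e\cdot(v^*-u).\tag{A2}$$

**First term.** Let $f(\alpha)=c_\alpha\cdot v_\alpha$. This function is concave and piecewise linear, with $f'(\alpha)=w\cdot v_\alpha$ almost everywhere. Hence $h\cdot v_\alpha=f(\alpha)+(1-\alpha)f'(\alpha)$. Integration by parts gives

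$$h\cdot u=4\int_{1/4}^{3/4}f(\alpha)\,d\alpha+\tfrac12f(\tfrac34)-\tfrac32f(\tfrac14).$$

Use $f(\alpha)\le c_\alpha\cdot v_{1/4}$ for $\alpha\le1/2$ and $f(\alpha)\le c_\alpha\cdot v^*$ for $\alpha\ge1/2$. This yields

$$h\cdot u\le\big(c_{3/8}-\tfrac32c_{1/4}\big)\cdot v_{1/4}+\big(c_{5/8}+\tfrac12c_{3/4}\big)\cdot v^*=-\tfrac12\ell\cdot v_{1/4}+\big(h+\tfrac12\ell\big)\cdot v^*.$$

Consequently,

$$h\cdot(u-v^*)\le\tfrac12\ell\cdot(v^*-v_{1/4})\le\tfrac12\sum_{a\in\mathcal I,\ \ell_a\ge0}h_a+\tfrac12\sum_{b\notin\mathcal I}\ell_b^-.\tag{A3}$$

**Second term.** For each $\alpha$, pair the slots $a\in\mathcal I$ omitted by $v_\alpha$ with the slots $b\notin\mathcal I$ used by $v_\alpha$. Each pair satisfies $c_{\alpha,b}\le c_{\alpha,a}$ and contributes $e_a-e_b$ to $e\cdot(v^*-v_\alpha)$. There are three cases.

1. If $\ell_a\ge0$, then $e_a=0$ and the contribution is nonpositive.
2. If $\ell_a<0$ and $\alpha<1/2$, then $\ell_a+h_a\le\kappa_a\le\kappa_b\le\ell_b+h_b$. Since $c_\alpha=(1-2\alpha)\ell+\alpha(\ell+h)$, the inequality $c_{\alpha,b}\le c_{\alpha,a}$ forces $\ell_b\le\ell_a$. Thus $e_b\ge e_a$, and the contribution is again nonpositive.
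3. If $\ell_a<0$ and $\alpha\ge1/2$, the contribution is at most $|\ell_a|$. Moreover, (A1) gives $c_{\alpha,a}\ge c_{\alpha,b}\ge\frac12(\ell_b+h_b)\ge0$.

For a given slot $a$, the third case can thus occur only if $h_a>0$ and $\alpha\ge s:=|\ell_a|/w_a$. Its probability is at most

$$\big(\tfrac32-2s\big)^+\le\frac{1-s}{2s},$$

where the inequality follows from $(1-2s)^2\ge0$. The expected contribution of $a$ is therefore at most $|\ell_a|(1-s)/(2s)=h_a/2$. Hence

$$e\cdot(v^*-u)\le\tfrac12\sum_{a\in\mathcal I,\ \ell_a<0}h_a^+.\tag{A4}$$

The right-hand sides of (A3) and (A4) add up to $\frac12G(v^*)$. By (A2), the lemma follows. □

## APPENDIX B. PROOF OF THEOREM 2

Increasing $\rho$ if necessary, write $\rho=\frac32-2\gamma$ with rational $\gamma\in(0,\frac14]$. Set

$$\eta=\frac{\gamma^3}{10},\qquad\Lambda=\frac{192}{\eta},\qquad W=12\Lambda^3,\qquad\delta=\frac{\eta}{32\Lambda}.$$

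**Construction.** Take an instance of Lemma 3. Each node $n$ receives two devices of unit rated power, each with its own consecutive slots.

- A *switch* has $K=2$ and slots $S_n,Z_n,D_n,D_n'$ of widths $0,2,W,W$.
- A *comparator* has $K=1$, a slot $F_n$, and one slot $e$ for each arc $e$ entering $n$. All its slots have width zero.

Define the affine functions

$$\xi_n=2+\frac{x_{Z_n}-1/2}{\gamma},\qquad y_n=x_{D_n}+x_{D_n'}-1,$$

and the convex quadratic cost

$$C(x)=\sum_{e=(m,n)}\frac\eta2\Big(k_e+\frac12-\xi_m+\frac{x_e}4\Big)^2+\sum_n\Big[\frac\Lambda2\Big(y_n+\frac{2x_{F_n}}\Lambda\Big)^2-x_{Z_n}-x_{D_n}-(1+W)x_{D_n'}\Big].$$

Because degrees are bounded, $B$ and $L$ are bounded in terms of $\rho$. The comparator prices are

$$\ell_e=\frac\eta4\Big(k_e+\frac12-\xi_m+\frac{x_e}4\Big),\qquad\ell_{F_n}=2y_n+\frac{4x_{F_n}}\Lambda.$$

The switch at $n$ faces the intervals of Lemma 4 with

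$$\mu=\Lambda y_n+2x_{F_n}-1,$$

except that the interval of $Z_n$ is shifted by some $\Delta_n$. The expression squared in each arc term has modulus at most $\frac34+\frac1{2\gamma}\le\frac1\gamma$. At most two arcs leave $n$, so $|\Delta_n|\le2\eta/\gamma^2=\gamma/5$.

**The slots $D_n$ and $D'_n$ carry almost constant load.** Consider a $(\rho,\delta)$-equilibrium and fix a node $n$. Use the notation of Lemma 4 for its switch, so that $y=y_n$. Let $R^0$ be the regret of its schedule when the shift $\Delta_n$ is removed. The shift changes every regret by at most $|\Delta_n|$, and hence

$$R^0\le\rho\max\{1,|\mu|\}+\gamma/2+\delta.\tag{B1}$$

Since $|\mu|\le\Lambda+1$, this gives $R^0\le2(\Lambda+1)$. Adding the two inequalities in (3), we obtain

$$W|y|\le W(o+o')\le2R^0+2|\mu|\le12\Lambda.$$

Thus $|y|\le\Lambda^{-2}$ and $|\ell_{F_n}|\le6/\Lambda=\eta/32$.

The comparator faces no uncertainty, so its value $R^K$ is zero. Its cost therefore exceeds the price of its cheapest slot by at most $\delta$.

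**Condition (N1).** Suppose that $\xi_m\le k_e$ for every entering arc $e=(m,n)$. Each corresponding slot has price at least $\eta/8$, which exceeds $\ell_{F_n}$ by more than $\eta/32$. Therefore $1-x_{F_n}\le32\delta/\eta=1/\Lambda$, and $|\mu-1|\le3/\Lambda$. The second inequality in (3) and (B1) give

$$2-z-\frac4\Lambda\le\rho+\frac\gamma2+\frac6\Lambda.$$

As $10/\Lambda\le\gamma/2$, we conclude that $z\ge\frac12+\gamma$, that is, $\xi_n\ge3$.

**Condition (N2).** Suppose that $\xi_m\ge k_e+1$ for some entering arc. Then $\ell_e\le-\eta/16\le\ell_{F_n}-\eta/32$. Therefore $x_{F_n}\le1/\Lambda$, and $|\mu+1|\le3/\Lambda$. The first inequality in (3) and (B1) give

$$1+z-\frac4\Lambda\le\rho+\frac\gamma2+\frac6\Lambda.$$

Hence $z\le\frac12-\gamma$, that is, $\xi_n\le1$.

Every $(\rho,\delta)$-equilibrium thus solves the instance of Lemma 3, and the construction has linear size. □

## APPENDIX C. PROOF OF THEOREM 3

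**Construction.** Take an instance of Lemma 3 and set $W=10^6$. All devices have $P=K=1$.

- Each node $n$ has a slot $S_n$ of width 0, a slot $D_n$ of width $W$, and $W$ *link devices* with window $\{S_n,D_n\}$.
- Each arc $e=(m,n)$ has 30 *gate devices*. Each of them has its own slot $Z$ of width 1, and window $\{S_n,Z,D_m\}$.

Set $d_{D_n}=0$. For the slots $Z$ of arc $e$, set $d_Z=\tau_e:=(k_e+3)/20$. Set $d_{S_n}$ equal to 1 minus the number of devices that can use $S_n$. A common constant may be added to make all $d_t$ positive, without changing any regret.

Write $p_n=\ell_{S_n}$ and $a_n=\ell_{D_n}$. At every feasible profile,

$$p_n\le1,\qquad a_n\ge0,\qquad\ell_Z\ge\tau_e\ge0.2.$$

We will show that $\xi_n=20a_n-3$ satisfies (N1) and (N2).

**Best responses.** By Lemma 5(i), the best response of a link device puts $(p_n-a_n)^+/W$ on $D_n$.

For a gate device, apply Lemma 5(ii) with $s=S_n$. We have $\sigma_Z\ge0.2$ and $\sigma_{D_m}\ge1-1/W$, so their sum exceeds 1. Each of them is below 1 whenever the lower price of its slot is below $p_n$. The unique minimizer of $\psi$ is therefore

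$$q^*=\min\{p_n,\max\{\ell_Z,a_m\}\}.$$

The resulting schedule satisfies

$$u_Z^*=\big(\min\{p_n,a_m\}-\ell_Z\big)^+\le0.8,\qquad u_{D_m}^*\le1/W,\tag{C1}$$

and it meets the remaining conditions of the lemma.

The prices seen by a device range over a compact set that does not depend on the instance. On this set the best responses are unique and continuous, and the regret is jointly continuous. By compactness, there is an absolute constant $\delta>0$ such that every schedule with regret at most $R^*+\delta$ is within $10^{-12}$ of the best response in each coordinate.

Consider a $\delta$-regret equilibrium. Let $X_n$ be the load placed on $D_n$ by the link devices. Let $Y_n$ be the total load on the slots $Z$ of the arcs entering $n$. At most 60 gate devices belong to the arcs entering $n$, and at most 60 to the arcs leaving it. Hence

$$p_n=1-Y_n-X_n-\epsilon_n,\qquad a_n=X_n+\epsilon_n',\qquad\big|X_n-(p_n-a_n)^+\big|\le10^{-6},\tag{C2}$$

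where $0\le\epsilon_n,\epsilon_n'\le2\cdot10^{-4}$ account for the loads of gate devices on the slots $D$.

**Condition (N1).** Suppose that $a_m\le\tau_e$ for every arc $e=(m,n)$. Then $u_Z^*=0$ in (C1) for all these arcs, and so $Y_n\le60\cdot10^{-12}$. By (C2),

$$X_n\ge p_n-a_n-10^{-6}\ge1-2X_n-10^{-3}.$$

Therefore $a_n\ge X_n\ge0.333$, and $\xi_n\ge3$.

**Condition (N2).** Suppose that $a_m\ge\tau_e+0.05$ for some arc $e=(m,n)$, and assume for a contradiction that $a_n>0.2$. By (C2), $X_n>0.199$ and then $p_n>0.39$. Hence $\min\{p_n,a_m\}\ge\tau_e+0.05$.

Each gate device of this arc faces $\ell_Z=\tau_e+u_Z$. By (C1), it satisfies $u_Z\ge0.05-u_Z-10^{-12}$, so $u_Z\ge0.024$. Summing over the 30 devices gives $Y_n\ge0.72$. Then $p_n\le0.28$, a contradiction. Thus $a_n\le0.2$, and $\xi_n\le1$.

Every $\delta$-regret equilibrium therefore solves the instance of Lemma 3, and the construction has linear size. □
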